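# Distributed kernel-based gradient descent under arbitrary partitions

Claude

*Autonomous unpublished manuscript*

**Abstract** Distributed kernel-based gradient descent splits a sample of size $N$ among $m$ machines and averages the local estimators. Its known learning rates require each part to be an independent sample from the underlying distribution. We ask how many un-labeled inputs are needed when the split may be chosen after the data have been seen, for instance by sorting the labels. For regularity $r>1/2$, effective dimension exponent $0<s\le1$ and $2\le m\le N$, we prove that averaging can keep the optimal learning rate for all partitions if and only if each machine has, up to a constant factor, at least
$$N^{1+\frac1{2r+s}}\big/\max\{m,N^{\frac s{2r+s}}\}$$
un-labeled inputs of its own. The lower bound holds for all local learning algorithms, and a gradient descent algorithm attains it. For $m\le N^{1-1/(2r+s)}/2$ we also find the exact requirement of the semi-supervised algorithm of Lin and Zhou, which is in general larger by a power of $N$.

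**Keywords** Learning theory · Distributed learning · Gradient descent algorithm · Un-labeled data · Data-dependent partition

**Mathematics Subject Classification** 68T05 · 62G08 · 41A35

## 1 Introduction

Divide-and-conquer learning fits an estimator on each part of a data set and averages the results. For kernel methods, averaging preserves optimal learning rates when the parts are not too numerous [17, 9, 12, 14, 11]. These results treat every part as a random sample from the same distribution. Stored data, however, are often grouped by location or by outcome.

We study this issue for the algorithm of Lin and Zhou [12]. Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, normalized by $K(x,x)\le1$, and write $K_x=K(\cdot,x)$. For a list $U$ of inputs and a list $D$ of labeled examples, put
$$L_Uf=\frac1{|U|}\sum_{x\in U}f(x)K_x,\qquad \hat f_D=\frac1{|D|}\sum_{(x,y)\in D}yK_x .$$
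The operator $L_D$ is formed from the inputs of $D$. Gradient descent with step size $0<\beta\le1$, started at $0$, produces $g_T(L_D)\hat f_D$ after $T$ steps, where
$$g_T(x)=\beta\sum_{k=0}^{T-1}(1-\beta x)^k .$$

Divide $D$, of size $N=mn$, into parts $D_1,\dots,D_m$ of size $n$. In the semi-supervised algorithm of [12], machine $j$ also receives its own list $U_j$ of $u$ un-labeled inputs. It gives them the label $0$, multiplies its true labels by $(n+u)/n$, and runs gradient descent. The global estimator is
$$\bar f=\frac1m\sum_{j=1}^mg_T(\Lambda_j)\hat f_{D_j},\qquad \Lambda_j=\frac{uL_{U_j}+nL_{D_j}}{n+u}.\tag{1}$$
We call (1) the *zero-padding algorithm*.

The error decomposition in [12] is deterministic, so it is valid for every partition. It is natural to ask whether the learning rate can be valid for every partition too. For $u=0$ it is not. Take two equally likely inputs with orthogonal $K_x$, let $y\equiv1$ and $m=2$, and fill one machine with copies of one input. At the other input, (1) is at most $1/2$.

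As $u\to\infty$, on the other hand, all the $\Lambda_j$ tend to the same operator and (1) ceases to depend on the partition. Thus the un-labeled data, introduced in [12] to allow more machines, also protect against a bad partition. Our question is:

*How many un-labeled inputs make averaging optimal for every partition of the labeled data?*

We answer it up to constant factors, both for the best possible local algorithms and for (1).

## 2 Main Results

Let $D$ consist of $N$ independent draws from a probability measure $\rho$ on $\mathcal X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. Denote the norm of $L^2_{\rho_X}$ by $\|\cdot\|_\rho$ and that of the reproducing kernel Hilbert space $\mathcal H_K$ by $\|\cdot\|_K$. Let $Lf=\int f(x)K_x\,d\rho_X$.

Fix $r>1/2$, $0<s\le1$, $C_0\ge1$ and $M,\gamma,R>0$. Let $\mathcal M$ be the class of all $(\mathcal X,K,\rho)$ satisfying the assumptions of [12]:
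$$\int\Big(e^{|y-f_\rho(x)|/M}-\frac{|y-f_\rho(x)|}M-1\Big)d\rho(y|x)\le\frac{\gamma^2}{2M^2},\qquad x\in\mathcal X,\tag{2}$$
$$f_\rho=L^rh_\rho,\qquad\|h_\rho\|_\rho\le R,\tag{3}$$
$$\mathcal N(\lambda):=\operatorname{Tr}\big((L+\lambda I)^{-1}L\big)\le C_0\lambda^{-s},\qquad\lambda>0.\tag{4}$$
The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on these parameters and $\beta$. Set
$$t=\lceil N^{1/(2r+s)}\rceil,\qquad d=\lfloor t^s\rfloor .$$
Then $d\le t\le N$, $td\lesssim N$ and $d/N\asymp t^{-2r}\asymp N^{-2r/(2r+s)}$. This is the optimal rate for the squared error [5, 4].

An *averaging scheme* is an estimator
$$\bar f=\frac1m\sum_{j=1}^m\Phi_j(D_j,U_j),$$
where the $\Phi_j$ are arbitrary measurable learning rules. They may differ between machines, use private randomness, and take values outside $\mathcal H_K$. They may depend on $K,N,m,u$ and the parameters of $\mathcal M$. The lists $U_j$ are samples of size $u$ from $\rho_X$, independent of each other and of $D$. We measure a scheme by
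$$\mathcal E=\sup_{\mathcal M}\;E_D\max_\Pi E_U\|\bar f-f_\rho\|_\rho^2 .\tag{5}$$
Here $\Pi$ runs over all arrangements of $D$ into $m$ lists of length $n$, and $E_U$ integrates the un-labeled data and the private randomness. So the partition may use all inputs and labels in $D$, and the un-labeled data are drawn afterwards.

### 2.1 Optimal learning rates for all partitions

The critical number of un-labeled inputs per machine turns out to be
$$u_*=\frac{Nt}{\max\{m,d\}}.$$
To attain it, split $U_j$ into $2t$ batches $U_{j,0},\dots,U_{j,2t-1}$ of size $b$, and use each batch once:
$$f_{0,j}=0,\quad f_{k+1,j}=f_{k,j}-\beta\big(L_{U_{j,k}}f_{k,j}-\hat f_{D_j}\big),\qquad \bar f=\sum_j\frac{|D_j|}N\,\frac1t\sum_{k=t}^{2t-1}f_{k,j}.\tag{6}$$
We call (6) the *fresh-batch algorithm*.

**Theorem 1** *For $b\ge1$ and $u=2tb$, algorithm (6) satisfies*
$$\mathcal E\lesssim N^{-\frac{2r}{2r+s}}\Big(1+\frac{u_*}u\Big).$$
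*If machine $j$ uses batches of size $|D_j|$, then $\mathcal E\lesssim N^{-2r/(2r+s)}$ holds even when the maximum in (5) includes partitions into any number of nonempty parts of any sizes.*

Our main result is that no choice of local algorithms needs fewer un-labeled inputs.

**Theorem 2** *There are $c,\tau,N_0>0$, depending only on the parameters of $\mathcal M$, with the following property. Let $N\ge N_0$, $2\le m\le N$ and $1\le A\le N^\tau$. Every averaging scheme with $\mathcal E\le At^{-2r}$ has*
$$u\ge cA^{-1/\tau}u_* .$$

**Corollary 1** *Let $2\le m=m(N)\le N$, $u=u(N)$ and $N\to\infty$. The rate $\mathcal E=O(N^{-2r/(2r+s)})$ is attainable by averaging if $u\ge2u_*$, and is unattainable if $u=o(u_*)$. If $u\le N^{-\eta}u_*$ for a fixed $\eta>0$, every averaging scheme misses this rate by a positive power of $N$.*

For $2\le m\le d$ we have $u_*\asymp N^{1+(1-s)/(2r+s)}$. Hence, when $s<1$, even two machines each need polynomially more un-labeled inputs than there are labeled examples in total. This cost comes from the independence of the lists $U_j$.

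**Corollary 2** *If all machines share one un-labeled sample $U$ of size $N$, the average of the estimators $g_t(L_U)\hat f_{D_j}$ satisfies $\mathcal E\lesssim N^{-2r/(2r+s)}$. If they have independent samples of size $N$, with $s<1$ and $2\le m=o(t)$, no averaging scheme attains this rate.*

### 2.2 The exact requirement of the zero-padding algorithm

Define
$$u_\circ=u_*+n\,t^r\sqrt{\min\{m,d\}\min\{m,t\}}.$$

**Theorem 3** *Let $2\le m\le N/t$.*

*(i) If $u\ge u_\circ$, algorithm (1) with $T=t$ satisfies $\mathcal E\lesssim N^{-2r/(2r+s)}$.*

*(ii) For each $A\ge1$ there are $c_A,N_A>0$, independent of $m$, $u$ and $T$, such that the following holds. If $N\ge N_A$ and (1) satisfies $\mathcal E\le At^{-2r}$ for some $T\ge1$, then $u\ge c_Au_\circ$.*

## 3 Related Work and Discussions

For partitions independent of the data, optimal rates were proved for ridge regression in [17], for spectral algorithms in [9, 14], and in probability for gradient descent in [12]. For $r\le1$, Lin and Cevher [11] allow $m\le N^a$ for every $a<1-1/(2r+s)$. Recent improvements for gradient descent, including robust losses, appear in [13]. Zero padding goes back to [6] and was used in [7, 12] to increase the admissible $m$. These analyses of averaging all use that each $D_j$ is a sample from $\rho$, so they give no bound on (5).

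Su, Xu and Yang [16] treat kernel regression with heterogeneous machines, using many rounds of communication and noise that is centered on each machine. Obstructions caused by heterogeneity are known for distributed optimization [3] and for distillation between kernel estimators [1]. We know of no earlier optimal rate for one-shot averaging under arbitrary data-dependent partitions, nor of a lower bound on the un-labeled data it requires.

Theorems 1–3 give the following orders, with no logarithmic factors.

| Number of machines | Best averaging scheme | Zero padding ($m\le N/t$) |
|---|---|---|
| $2\le m\le d$ | $Nt^{1-s}$ | $N(t^{1-s}+t^r)$ |
| $d\le m\le t$ | $nt$ | $n(t+t^r\sqrt{md})$ |
| $m\ge t$ | $nt$ | $nt^{r+(1+s)/2}$ |

In the range of Theorem 3, zero padding is therefore best possible exactly when $r+s\le1$ and $m\lesssim t^{2-2r-s}$.

As an example, take $r=1$, $s=1/2$ and $m=2$. A random partition needs no un-labeled data. For arbitrary partitions, a shared sample of size $N$ suffices. Independent samples must have size of order $N^{6/5}$, and zero padding needs order $N^{7/5}$.

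Several of our tools are borrowed. The recursion in (6) is the stochastic Neumann series used in [2], combined with tail averaging as in [15]. Contour integrals for spectral algorithms were used in [10]. Averaging the Cramér–Rao inequality over a prior is the idea of the van Trees method [8]. The main new ingredient is the construction proving Theorem 2, in which a rare input changes how the labels at frequent inputs must be used.

The lower bounds are worst-case statements over $\mathcal M$: the kernel depends on $N$, although it is known to the machines. Theorem 2 concerns averaging and does not cover a central processor that decodes the local data from the messages. We do not determine the requirement of (1) for $m>N/t$, or the requirement when the partition may also depend on the un-labeled data.

## 4 Error Decomposition for Arbitrary Partitions

In this section $D$ and its partition are fixed. Put $\lambda=1/t$, $L_\lambda=L+\lambda I$ and $\varphi_x=L_\lambda^{-1/2}K_x$. For $x\sim\rho_X$ and $f\in\mathcal H_K$,
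$$\|\varphi_x\|_K^2\le t,\quad E\|\varphi_x\|_K^2\lesssim d,\quad E[\varphi_x\otimes\varphi_x]\preceq I,\quad\|f\|_\rho\le\|L_\lambda^{1/2}f\|_K.\tag{7}$$
For independent copies $\zeta_i$ of a centered Hilbert space valued variable $\zeta$, expanding the fourth power gives
$$E\Big\|\frac1k\sum_{i=1}^k\zeta_i\Big\|^4\le\frac{3(E\|\zeta\|^2)^2}{k^2}+\frac{E\|\zeta\|^4}{k^3}.\tag{8}$$

### 4.1 Bounds that do not depend on the partition

Let $\mathcal P=\|L_\lambda^{-1/2}(\hat f_D-Lf_\rho)\|_K$. For $k\le2t$ we have $\|L_\lambda g_k(L)\|\le1+\beta k\lambda\le3$. Since $I-g_k(L)L=(I-\beta L)^k$, condition (3) gives
$$\|g_k(L)\hat f_D-f_\rho\|_\rho\le\mathcal G:=R\Big(\frac r{\beta t}\Big)^r+3\mathcal P,\qquad t\le k\le2t.\tag{9}$$
The partition enters through
$$\xi_j=\frac1N\sum_{(x,y)\in D_j}y\varphi_x,\qquad V_j=\frac1N\sum_{(x,y)\in D_j}\varphi_x\otimes\varphi_x .$$
We control these by the following quantities, which do not depend on it:
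$$V=1+\Big\|\sum_jV_j\Big\|,\quad Y=\frac1N\sum_Dy^2,\quad Z=\frac1N\sum_Dy^2\|\varphi_x\|_K^2,\quad S=\min\Big\{VY,\frac Zm\Big\}.$$

**Lemma 1** *Every partition satisfies $\sum_j\|\xi_j\|_K^2/|D_j|\le Z/N$. For $m$ parts of equal size and any vectors $w_j$,*
$$\sum_j\|\xi_j\|_K^2\le S,\qquad\Big\|\sum_jV_jw_j\Big\|_K^2\le V^2\min\Big\{1,\frac tm\Big\}\sum_j\|w_j\|_K^2 .$$

*Proof.* By the Cauchy–Schwarz inequality, $\|\xi_j\|_K^2$ is bounded by each of
$$\frac{|D_j|}{N^2}\sum_{D_j}y^2\|\varphi_x\|_K^2\qquad\text{and}\qquad\frac{\|V_j\|}N\sum_{D_j}y^2 .$$
This proves the first two claims. For a unit vector $w$,
$$\Big|\sum_j\langle w,V_jw_j\rangle\Big|^2\le\sum_j\langle w,V_jw\rangle\sum_j\langle w_j,V_jw_j\rangle .$$
The first factor is at most $V$, and $\|V_j\|\le\min\{V,t/m\}$. □

### 4.2 Gradient descent as a mixture of resolvents

**Lemma 2** *There is a complex measure $\mu$, with total variation bounded by an absolute constant, such that for $x\in[0,1]$,*
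$$g_t(x)=\int\frac{d\mu(z)}{x-z},\qquad\text{and}\qquad|x-z|\ge\frac{x+\lambda}{\sqrt2}\quad\text{for }z\in\operatorname{supp}\mu .$$

*Proof.* Let $\Gamma$ be the square contour $|\operatorname{Re}w-1|+|\operatorname{Im}w|=1+\lambda$. The function
$$\chi(w)=\frac{1-(1-w)^t}w-\frac1{w+2\lambda}=\frac{2\lambda}{w(w+2\lambda)}-\frac{(1-w)^t}w$$
is holomorphic on and inside $\Gamma$. Cauchy's formula at $\beta x$ gives
$$g_t(x)=\frac1{x+2\lambda/\beta}-\frac1{2\pi i}\oint_\Gamma\frac{\chi(w)\,dw}{x-w/\beta},$$
which defines $\mu$. The distance bound follows from $|w-\beta x|\ge(\beta x+\lambda)/\sqrt2$ on $\Gamma$.

On $\Gamma$ we have $|w+2\lambda|\ge|w|\ge\lambda/\sqrt2$. Each side lies on a line at distance at least $\lambda/\sqrt2$ from $0$, so $\oint|w|^{-2}|dw|=O(t)$. At a fraction $\sigma\le1/2$ of a side from its nearest vertex, $|1-w|^2\le(1+\lambda)^2(1-\sigma)$. Hence $|1-w|^t\le e^{1-t\sigma/2}$ and $\oint|1-w|^t|dw|=O(1/t)$. These estimates give $\oint|\chi||dw|=O(1)$. □

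For an operator $0\preceq\Lambda\preceq I$ and $z\in\operatorname{supp}\mu$, define $\mathcal R_z(\Lambda)=L_\lambda^{1/2}(\Lambda-z)^{-1}L_\lambda^{1/2}$ on the complexification of $\mathcal H_K$. Then
$$\|\mathcal R_z(\Lambda)\|\le\sqrt2\,\|L_\lambda^{1/2}(\Lambda+\lambda I)^{-1/2}\|^2,\tag{10}$$
$$\mathcal R_z(\Lambda)-\mathcal R_z(\Lambda')=-\mathcal R_z(\Lambda)\,L_\lambda^{-1/2}(\Lambda-\Lambda')L_\lambda^{-1/2}\,\mathcal R_z(\Lambda').\tag{11}$$

For an un-labeled sample $U$ of size $u$, let $Q_U=\|L_\lambda^{1/2}(L_U+\lambda I)^{-1/2}\|$. By [12, Lemma 2], for every $0<\delta<1$, with probability at least $1-\delta$,
$$Q_U^2\le2+32\Big(\frac tu+\sqrt{\frac{t\mathcal N(\lambda)}u}\Big)^2\log^2\frac2\delta .$$
Integrating this tail shows that
$$EQ_U^8\lesssim1\quad\text{whenever }u\gtrsim td.\tag{12}$$

### 4.3 Error decomposition for the fresh-batch algorithm

**Proposition 1** *If machine $j$ uses batches of size $b_j$, algorithm (6) satisfies*
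$$E_U\|\bar f-f_\rho\|_\rho^2\le\mathcal G^2+18\sum_j\frac{\|\xi_j\|_K^2}{b_j}.$$

*Proof.* Fix $j$, and put $v_k=g_k(L)\hat f_{D_j}$ and $e_k=f_{k,j}-v_k$. Then $e_0=0$ and
$$e_{k+1}=(I-\beta L_{U_{j,k}})e_k+\beta(L-L_{U_{j,k}})v_k .$$
By induction, $e_k$ is centered. It is also independent of $U_{j,k}$, so the inner product of the two terms on the right has mean zero. Using $(I-\beta L_{U_{j,k}})^2\preceq I-\beta L_{U_{j,k}}$, we obtain
$$E_U\|e_{k+1}\|_K^2\le E_U\|e_k\|_K^2-\beta E_U\|e_k\|_\rho^2+\frac{\beta^2}{b_j}\|v_k\|_\rho^2 .$$
Sum over $k<2t$ and use $(|D_j|/N)\|v_k\|_\rho\le3\|\xi_j\|_K$. By convexity,
$$E_U\Big\|\frac{|D_j|}{Nt}\sum_{k=t}^{2t-1}e_k\Big\|_\rho^2\le\frac{18\|\xi_j\|_K^2}{b_j}.$$
These centered errors are independent across machines. Finally, $E_U\bar f=t^{-1}\sum_{k=t}^{2t-1}g_k(L)\hat f_D$, to which (9) applies. □

### 4.4 Error decomposition for the zero-padding algorithm

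**Proposition 2** *If $u\ge n\ge t$ and $u\gtrsim td$, algorithm (1) with $T=t$ satisfies*
$$E_U\|\bar f-f_\rho\|_\rho^2\lesssim\mathcal G^2+\Big(\frac tu+\frac{n^2}{u^2}\,m\min\{m,t\}\Big)V^2S .$$

*Proof.* Lemma 2 gives
$$L_\lambda^{1/2}\big(\bar f-g_t(L)\hat f_D\big)=\int\sum_j\big(\mathcal R_z(\Lambda_j)-\mathcal R_z(L)\big)\xi_j\,d\mu(z).$$
By (7), (9) and Minkowski's inequality, it suffices to bound the second moment of the integrand uniformly in $z$. We drop the subscript $z$.

Put $\alpha=n/(n+u)\le1/2$ and $\bar\Lambda_j=(1-\alpha)L+\alpha L_{D_j}$. By (10),
$$\|\mathcal R(L)\|+\|\mathcal R(\bar\Lambda_j)\|\lesssim1,\qquad\|\mathcal R(\Lambda_j)\|\lesssim Q_{U_j}^2 .$$
By (11),
$$\sum_j\big(\mathcal R(\bar\Lambda_j)-\mathcal R(L)\big)\xi_j=-\alpha\mathcal R(L)\sum_j\big(mV_j-LL_\lambda^{-1}\big)\mathcal R(\bar\Lambda_j)\xi_j .$$
Lemma 1 bounds the squared norm of this sum by a constant times
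$$\alpha^2\big(m^2V^2\min\{1,t/m\}+m\big)S\lesssim\frac{n^2}{u^2}\,m\min\{m,t\}V^2S .$$

It remains to treat the independent vectors $X_j=(\mathcal R(\Lambda_j)-\mathcal R(\bar\Lambda_j))\xi_j$. The self-adjoint operator $\Delta_j=(1-\alpha)L_\lambda^{-1/2}(L_{U_j}-L)L_\lambda^{-1/2}$ is centered. By (7), (8) and $u\ge t$, every fixed vector $w$ satisfies
$$E_U\|\Delta_jw\|_K^4\lesssim(t/u)^2\|w\|_K^4.\tag{13}$$
Applying (11) once, and then a second time, gives
$$X_j=-\mathcal R(\Lambda_j)\Delta_j\mathcal R(\bar\Lambda_j)\xi_j,\qquad E_UX_j=\mathcal R(\bar\Lambda_j)\,E_U[\Delta_j\mathcal R(\Lambda_j)\Delta_j]\,\mathcal R(\bar\Lambda_j)\xi_j .$$
The first identity, (12) and (13) yield $E_U\|X_j\|_K^2\lesssim(t/u)\|\xi_j\|_K^2$. For fixed unit vectors $w,w'$, Hölder's inequality gives $E_U|\langle\Delta_jw',\mathcal R(\Lambda_j)\Delta_jw\rangle|\lesssim t/u$. Thus the second identity yields $\|E_UX_j\|_K\lesssim(t/u)\|\xi_j\|_K$. Consequently,
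$$E_U\Big\|\sum_jX_j\Big\|_K^2\lesssim\frac tuS+\frac{t^2}{u^2}mS .$$
Since $t\le n$, the proposition follows. □

## 5 Proofs

The upper bounds need one more estimate, which concerns the whole labeled sample only.

**Lemma 3** *Uniformly over $\mathcal M$,*
$$E\mathcal P^2+E\mathcal G^2\lesssim t^{-2r},\qquad EZ\lesssim d,\qquad E[V^2S]\lesssim\min\{1,d/m\}.$$

*Proof.* By (3), $|f_\rho|\le\|f_\rho\|_K\le R$ almost everywhere, so (2) gives $E[y^8|x]\lesssim1$. By (7),
$$EZ\lesssim d,\qquad E\mathcal P^2\le EZ/N,\qquad EZ^2\lesssim d^2+td/N\lesssim d^2,\qquad EY^4\lesssim1.$$
Applying (8) in the Hilbert–Schmidt norm gives $EV^4\lesssim1+(td/N)^2+t^3d/N^3\lesssim1$. Hölder's inequality now yields $E[V^3Y]\lesssim1$ and $E[V^2Z]\lesssim d$. □

We will also use the relation
$$t\min\{1,d/m\}\asymp t^{-2r}u_*.\tag{14}$$

**Proof of Theorem 1.** By Proposition 1 and Lemma 1, the maximum in (5) is at most $\mathcal G^2+18S/b$. Lemma 3 and (14) give the first claim. For $b_j=|D_j|$, the maximum over all partitions is at most $\mathcal G^2+18Z/N$, which gives the second. □

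**Proof of Theorem 2.** We construct distributions in which the correct response to certain labels depends on whether a rare input is present. The machines holding those labels can detect the rare input only through their un-labeled data.

Rescaling the labels multiplies $M,\gamma,R$ by a common factor and changes $A$ by a constant factor. We may therefore assume that $R\ge1$, and that (2) holds whenever the noise is a standard Gaussian plus a variable bounded by $3$. Put $\delta^2=At^{-2r}$ and suppose that $\mathcal E\le\delta^2$.

*Step 1. Choosing the parameters.* For constants $C_1,C_2\ge1$, set
$$B=(C_2A^{1+1/s})^{\frac1{2r-1}},\qquad J=\lceil C_1AB^s\rceil,\qquad P=B/t,\qquad d_1=\lfloor P^{-s}/16\rfloor,$$
$$q_0=\frac1{16d_1},\qquad q=q_0J^{-1/s},\qquad h=(P/4)^r,\qquad\vartheta^2=\frac{10\delta^2}{d_1q}=160\,\delta^2J^{1/s}.$$
Once $C_1,C_2$ are fixed, $B$ and $J$ are bounded by a constant times a power of $A$. So for small $\tau$ and large $N$,
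$$P^{-s}\ge16,\qquad h\le1/4,\qquad Nq\ge N^{1/3},\qquad d_1(J+1)\le N .$$
Also $P\le q_0$ and $Jq\le q_0$. From $N\le t^{2r+s}$ and $d_1\ge P^{-s}/32$ we get
$$\frac{\vartheta^2Nq}J\le\frac{320}{C_1},\qquad\frac{\vartheta^2}{h^2}\le\frac{160\cdot4^{2r}(2C_1)^{1/s}}{C_2}.$$
Choose $C_1$ and then $C_2$ so large that
$$32\,\vartheta\sqrt{Nq/J}\le\frac14,\qquad64\,\vartheta\le\frac h4.\tag{15}$$

*Step 2. Constructing the distributions.* The input space consists of a point $o$ and $d_1$ blocks. A block has frequent points $x_0,\dots,x_J$ and rare points $x'_1,\dots,x'_J$. Give it orthonormal vectors $e_0,\dots,e_J$, orthogonal to those of all other blocks. Let $K(x,x')=\langle\psi(x),\psi(x')\rangle$, where
$$\psi(o)=0,\qquad\psi(x_k)=\sqrt{P/q_0}\;e_k,\qquad\psi(x'_l)=(e_0-e_l)/\sqrt2 .$$
We identify $\mathcal H_K$ with the span of these vectors.

In each block, $x_0$ has mass $q_0$ and each of $x_1,\dots,x_J$ has mass $q$. One rare point $x'_l$ has mass $p\in[0,P]$, and the others have mass zero. The remaining mass, at least $13/16$, is placed at $o$.

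Independently for each block, draw $l$ uniformly from $\{1,\dots,J\}$, draw $\theta$ uniformly from $[-2,2]^{J+1}$, and choose one of the following five cases with equal probabilities. These three choices are independent. The component of $f\in\mathcal H_K$ in the block is determined by its values at the frequent points.

| Case | $p$ | Nonzero values of $f$ at frequent points |
|---|---|---|
| (a) | $0$ | none |
| (b) | $0$ | $f(x_0)=h$ |
| (c) | $P$ | none |
| (d) | $P$ | $f(x_0)=f(x_l)=h$ |
| (e) | $P\zeta^2$, with $\zeta$ uniform on $[0,1]$ | none |

An observation at $x_k$ is *marked* with probability $1/2$. Its label is Gaussian with variance $1$, and its mean is $\theta_k+2f(x_k)$ if it is marked and $-\theta_k$ otherwise. At all other points the label is $f(x)$. This is zero at $o$ and at every rare point of positive mass. Thus $f_\rho=f$ and (2) holds.

On a block,
$$L=P\,e_0\otimes e_0+PJ^{-1/s}\sum_{k=1}^Je_k\otimes e_k+\frac p2(e_0-e_l)\otimes(e_0-e_l).$$
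The plane spanned by $e_0,e_l$ is invariant, with eigenvalues at most $2P$. The other eigenvalues equal $PJ^{-1/s}$. Since $\sigma/(\sigma+\lambda)\le(\sigma/\lambda)^s$, we get $\mathcal N(\lambda)\le5d_1P^s\lambda^{-s}\le\lambda^{-s}$ for all $\lambda>0$.

In case (b), the component of $f$ is an eigenvector with eigenvalue $P$. In case (d), it lies in the invariant plane, where both eigenvalues are at least $(1-1/\sqrt2)P\ge P/4$. As $\|f\|_\rho\le h$, condition (3) holds with $\|h_\rho\|_\rho\le1$. All these distributions therefore belong to $\mathcal M$.

*Step 3. Constructing the partition.* Generate $D$ by first giving each of its $N$ indices, independently, one of the following types:

- a frequent point together with the status marked or unmarked, with the probabilities above;
- *reserved* for a given block, with probability $P$ for each block;
- *empty*, with the remaining probability, which is at least $13/16$.

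An empty index becomes $(o,0)$. A reserved index becomes $(x'_l,0)$ with probability $p/P$, and $(o,0)$ otherwise. The law of the list $W$ of types does not depend on the parameters drawn in Step 2.

Call $W$ *good* if at least $N/2$ indices are empty and every frequent point $x$ has at most $N\rho_X(\{x\})$ marked indices. The latter number is twice the mean. By Chernoff's bound and Step 1, $W$ is good with probability at least $1/2$ for large $N$.

For good $W$, list the marked indices block by block, then the empty indices, and then all the others. Cut this list into $m$ consecutive parts. Since $n\le N/2$, a machine holding a marked index holds only marked and empty indices. A block has at most $2Nq_0$ marked indices, so these meet at most
$$m_1=\frac m{8d_1}+2$$
machines.

The maximum in (5) dominates this partition. Hence we can fix a good value of $W$ for which the conditional risk, averaged over the parameters, is at most $2\delta^2$. We can then select one block, and fix the parameters of all the others, so that its contribution to the risk is at most $2\delta^2/d_1$. Conditionally on each of the five cases for that block,
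$$E\sum_{k=1}^J\big(\bar f(x_k)-f(x_k)\big)^2\le\vartheta^2.\tag{16}$$

*Step 4. Estimating the response of the marked machines.* Write $\bar f(x_l)=\Xi+\Xi'$, where $\Xi$ collects the terms from machines holding marked indices of the selected block. Given $W$ and the parameters, the machines have independent inputs. Therefore
$$\operatorname{Var}\Xi\le E\big(\bar f(x_l)-f(x_l)\big)^2.\tag{17}$$
Both summands have finite second moments at every parameter value, because they are independent, $\mathcal E<\infty$, and the fixed value of $W$ has positive probability.

The law of $\Xi$ depends only on $l$, $p$ and the vector $(\theta_k+2f(x_k))_k$ of marked means. Denote its expectation, as a function of this vector and $p$, by $F(\cdot,p)$, suppressing $l$. The law of $\Xi'$ depends on $l,p,\theta$ but not on $f$.

Let $v,v'\in\mathbb R^{J+1}$ have the entry $2h$ in coordinate $0$ and coordinate $l$, respectively, and zeros elsewhere. Write $\mathbb E$ for the average over $\theta$ and $l$. Compare (d) with (c), and (b) with (a). The mean of $\Xi'$ cancels in each comparison, so (16) gives
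$$\mathbb E\,|F(\theta+v+v',P)-F(\theta,P)-h|\le2\vartheta,\qquad\mathbb E\,|F(\theta+v,0)-F(\theta,0)|\le2\vartheta.\tag{18}$$

In case (a), the law of the data does not depend on $l$. The right side of (17) thus has average at most $\vartheta^2/J$. The parameter $\theta_l$ enters $\Xi$ only as the mean of at most $Nq$ Gaussian labels of variance $1$. The Cramér–Rao inequality gives $|\partial_{\theta_l}F|^2\le Nq\operatorname{Var}\Xi$, and hence
$$\mathbb E\,|\partial_{\theta_l}F(\theta,0)|\le\vartheta\sqrt{Nq/J}.\tag{19}$$

The parameter $p$ enters $\Xi$ only through at most $m_1u$ un-labeled inputs. In particular, $F(\theta,p)$ is a polynomial in $p$. Each input carries Fisher information $1/p+1/\rho_X(\{o\})\le2/p$, so
$$|\partial_pF|^2\le\frac{2m_1u}p\operatorname{Var}\Xi .$$
Put $G(\theta)=F(\theta,P)-F(\theta,0)$. Integrate the square root of the last bound, substitute $p=P\zeta^2$, and use (16) and (17) in case (e). This yields
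$$\mathbb E\,|G(\theta)|\le\vartheta\sqrt{8m_1uP}.\tag{20}$$

*Step 5. Deducing the lower bound.* We have the identity
$$\begin{aligned}F(\theta+v+v',P)-F(\theta,P)={}&\big[F(\theta+v,0)-F(\theta,0)\big]\\&+\big[F(\theta+v+v',0)-F(\theta+v,0)\big]\\&+\big[G(\theta+v+v')-G(\theta)\big].\end{aligned}$$
Multiply it by $w(\theta)=16(1-|\theta_0|)_+(1-|\theta_l|)_+$ and apply $\mathbb E$. Here $0\le w\le16$ and $\mathbb Ew=1$. Since $2h\le1/2$, all the shifts involved keep the support of $w$ inside the cube.

By (18), the left side is at least $h-32\vartheta$, and the first bracket contributes at most $32\vartheta$. Integrating (19) along $v'$ bounds the contribution of the second by $32h\vartheta\sqrt{Nq/J}$. After a change of variables, the third contributes
$$\mathbb E\big[(w(\theta-v-v')-w(\theta))G(\theta)\big]\le64h\,\mathbb E|G| .$$
By (20), we arrive at
$$h\le64\vartheta+32h\vartheta\sqrt{Nq/J}+64h\vartheta\sqrt{8m_1uP}.$$
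Together with (15), this forces $m_1uP\vartheta^2\gtrsim1$. Since $m_1\lesssim B^s\max\{m,d\}/d$ and $dt^{2r}\asymp N$,
$$u\gtrsim\frac{u_*}{AB^{1+s}J^{1/s}}.$$
The denominator is at most a constant times a fixed power of $A$. Decreasing $\tau$ if necessary gives the theorem. □

**Proof of Corollary 1.** Note that $u_*\ge t$. If $u\ge2u_*$, apply Theorem 1 with $b=\lfloor u/(2t)\rfloor$. For the other two claims, apply Theorem 2 with an arbitrary constant $A$ and with $A=N^{\tau\min\{1,\eta/2\}}$, respectively. □

**Proof of Corollary 2.** With a shared sample, the average equals $g_t(L_U)\hat f_D$ for every partition. Put $f_z=(L-z)^{-1}\hat f_D$. By Lemma 2 and (11),
$$L_\lambda^{1/2}\big(g_t(L_U)-g_t(L)\big)\hat f_D=-\int\mathcal R_z(L_U)L_\lambda^{-1/2}(L_U-L)f_z\,d\mu(z),$$
and $\|f_z\|_K\le\sqrt2(R+\sqrt t\,\mathcal P)$. By (7) and (8),
$$E_U\|L_\lambda^{-1/2}(L_U-L)f_z\|_K^4\lesssim(d/N)^2\|f_z\|_K^4 .$$
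Now (9), (10), (12) and Lemma 3 bound the risk by a constant times $t^{-2r}+(d/N)(1+t^{1-2r})\lesssim t^{-2r}$. The second claim follows from Corollary 1, since its hypotheses give $N=o(u_*)$. □

**Proof of Theorem 3.** For (i), we have $u\ge n\ge t$ and $u\ge n\min\{m,d\}\ge\min\{N,td\}\gtrsim td$. Proposition 2 and Lemma 3 give
$$\mathcal E\lesssim t^{-2r}+\frac tu\min\Big\{1,\frac dm\Big\}+\frac{n^2}{u^2}\min\{m,d\}\min\{m,t\}.$$
By (14), this is of order $t^{-2r}$ when $u\ge u_\circ$.

For (ii), constants may also depend on $A$, and $N$ is large. As before, we rescale so that labels $\pm1$ are allowed by (2).

*Step 1. Bounding $u$ and $T$ from below.* Theorem 2 gives $u\gtrsim u_*$. Next take a one-point space with $K\equiv\sigma=1/(2T)$ and $y\equiv R\sigma^r$. This example belongs to $\mathcal M$, and the error of (1) is $(1-\beta\sigma)^TR\sigma^r\ge R\sigma^r/2$. Hence $T\gtrsim t$.

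*Step 2. Constructing two partitions of one sample.* Put
$$\omega=\min\{\max\{m,d\},t\},\qquad\ell=\Big\lceil\frac m{4\omega}\Big\rceil,\qquad\nu=\Big\lfloor\frac N{32\omega\ell}\Big\rfloor .$$
Since $N/\max\{m,d\}\ge\min\{t,N/d\}\to\infty$, we have
$$\nu\asymp\frac N{\max\{m,d\}},\qquad\nu\ell\asymp\frac N\omega,\qquad\nu\le\frac n8,\qquad\omega\nu\lesssim u_*\lesssim u.\tag{21}$$
Take points $x_1,\dots,x_d$, each of mass $1/(4\omega)$, and place the remaining mass at $o$. Let $K(x_i,x_i)=\omega/t$ and let all other kernel values vanish. The labels are fair signs at the $x_i$ and zero at $o$. Then $f_\rho=0$ and $L$ has $d$ eigenvalues equal to $1/(4t)$, so this example belongs to $\mathcal M$.

By Chernoff's bound, with probability at least $1/2$ the point $o$ occurs at least $N/2$ times and each $(x_i,\pm1)$ occurs at least $N/(16\omega)\ge2\nu\ell$ times. On this event, form $\ell$ disjoint packets at each $x_i$, each with $2\nu$ positive and $\nu$ negative examples.

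List the packets by input and deal them cyclically to $\lfloor m/2\rfloor$ disjoint pairs of machines. Since $\ell\le\lfloor m/2\rfloor$, packets at the same input go to different pairs. The first machine of a pair takes the negative examples and the second takes the positive ones. No machine receives more than
$$2\nu(3d\ell/m+1)\le3n/16+n/4<n$$
examples. Complete the first machines with copies of $o$, and distribute the remaining examples arbitrarily among the free places. This defines a partition $\Pi$.

Obtain $\Pi'$ by exchanging, in each packet, the $\nu$ negative examples with $\nu$ positive ones. The inputs on every machine are unchanged.

*Step 3. Comparing the two estimators.* Suppose a machine has $k$ labeled examples at $x_i$, with label sum $a$. The mean of its estimator at $x_i$ is $(a/n)H(k)$, where
$$H(k)=\frac\omega t\,E\,g_T\Big(\frac{\omega(k+\zeta)}{t(n+u)}\Big),\qquad\zeta\sim\operatorname{Bin}\Big(u,\frac1{4\omega}\Big).$$
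The function $H$ is nonincreasing on $[0,n]$. Passing from $\Pi$ to $\Pi'$ therefore increases $E_U\bar f(x_i)$ by at least
$$\frac{2\nu\ell}N\big(H(\nu)-H(2\nu)\big).$$

With probability at least $1/2$ we have $\zeta\le u/(2\omega)$. By (21), the arguments of $g_T$ for $k\le2\nu$ then lie in an interval $[0,C/t]$. On this interval, $T\gtrsim t$ implies
$$-g_T'(x)=\beta^2\sum_{k=1}^{T-1}k(1-\beta x)^{k-1}\gtrsim t^2 .$$
Thus $H(\nu)-H(2\nu)\gtrsim\omega^2\nu/(n+u)$, and the two means differ by at least a constant times $\omega\nu/(n+u)$ at every $x_i$.

One of the two means is at least half their distance from $f_\rho$. Consequently,
$$At^{-2r}\ge\mathcal E\gtrsim\frac{d\,\omega\,\nu^2}{(n+u)^2}\asymp\frac{n^2\min\{m,d\}\min\{m,t\}}{(n+u)^2}.$$
Since $t^r\to\infty$, this gives $u\gtrsim nt^r\sqrt{\min\{m,d\}\min\{m,t\}}$. Combining it with $u\gtrsim u_*$ proves (ii). □
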